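# THE MAXIMAL ORDER OF ZERO FINDING BY INTERVAL METHODS AND PROGRAMS WITH TAME RULES

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Interval methods have access to the expression for a function, and bounds proved for point evaluations do not cover this situation. In this paper the maximal local order is determined without assuming that the function is evaluated at all. We consider programs with $S$ real registers and $W$ write-once cells which read the $N$ coefficients of a polynomial in any sequence, $P$ times each on average. They may apply arbitrary tame (o-minimal) rules in exact arithmetic. If $N$ is large in terms of $S$, $P$ and $W$, the order is at most $S(S+1)^{P-1}$ for almost all data. This value is attained when $W\ge SP$. Consequently the supremum of the efficiency indices of tame enclosure methods is $2$ in ordinary interval arithmetic and $3$ with exact ranges. For a fixed number $S\ge3$ of registers and orders between $S+1$ and $N^{1/\ln\ln N}$, Newton's method needs the fewest operations up to a constant factor. The proofs rest on an exact formula for the order which several parties, each holding one summand of the polynomial, can reach by exchanging real numbers.

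*AMS subject classification:* 65G30, 65H05, 65Y20, 68Q17.

*Key words:* Enclosure methods, efficiency index, maximal order, nonlinear information, time-space tradeoff.

## 1 Introduction.

Methods for a simple zero $x^*$ of a real function $f$ are commonly compared by the efficiency index $p^{1/P}$, where $P$ evaluations yield the order $p$. For the Interval-Newton-Method [14],

$$[x_{n+1}]=\Big(m_n-\frac{f(m_n)}{f'([x_n])}\Big)\cap[x_n],\qquad m_n\in[x_n],$$

this gives $\sqrt2$. Alefeld, Potra and Völker [2] raised the index to $1.839\ldots$ by keeping one enclosure of $f'$ fixed and choosing $m_n$ by interpolation. They count one run through an expression in interval arithmetic as one function value. We ask how far the index can be raised under this convention.

For point values the limits are known. Brent, Winograd and Wolfe [5] proved that a scheme which uses $f,f',\dots,f^{(S-1)}$ at all previous iterates has order at most $S+1$. Kung and Traub [11] conjectured that $P$ values of $f$ or its derivatives give order at most $2^{P-1}$. Colbrook [7] recently proved this, and also treated values which are requested in parallel groups. For systems see [6].

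An interval evaluation is information of a different kind. It consists of two numbers, which depend nonlinearly on the constants of the expression and are not determined by the function $f$. Moreover, a user who has the expression may run it in some other arithmetic, or process its constants in a way that is not an evaluation of $f$ at all. For such unrestricted computations the bounds known to us are additive: the constants have to be read, and a rational iteration of order $p$ needs $\log_2p$ multiplications or divisions [10].

We show that the efficiency is limited by the number of real numbers which are carried through the expression. By Theorem 3.7, a program with $S$ registers which reads the coefficients of a long polynomial $P$ times on average has order at most

$$S(S+1)^{P-1},$$

and this is sharp. The rules may be nonlinear and arbitrarily expensive. They only have to be tame in the sense of Section 2, and some such hypothesis is necessary. Section 4 derives the optimal indices $2$ and $3$ for interval methods. It also gives a lower bound for the number of operations which, for limited memory and a limited range of orders, grows like the *product* of the degree and $\log p$.

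The central result is Theorem 3.3, in which the coefficients are distributed among parties who announce real numbers. This model goes back to Abelson [1]. Luo and Tsitsiklis [12] showed that two parties who want a zero *exactly* need about as many messages as the degree. For sums of polynomials of sufficiently high degree we find the best order of *approximation* for every sequence of speakers.

As in [5, 7], the proof looks for changes of $f$ which preserve all information obtained. Kernels of linear constraints and their Wronskians are the tools of [6, 7], and the messages of a protocol are differentiated in [1, 12]. The new step is to differentiate the admissible perturbations of one party along those of another. The passage from programs to parties uses a counting argument from the theory of branching programs [3, 4].

Throughout, arithmetic is exact, and the order refers to a fixed number of steps and a shrinking initial interval. Methods with memory are covered by considering their first $P$ evaluations, for every $P$. The degree of the test polynomials grows with $P$. No claim is made about an infinitely long run on one fixed polynomial.

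## 2 The model and two algorithms.

We begin with some notation. Fix an o-minimal expansion of the real field [8], and call a function *tame* if it is definable there. One may take the structure $\mathbf R_{\rm an,exp}$ of [9]. Tame rules may then contain the four arithmetic operations, real constants, comparisons, roots, $\exp$, $\log$, $\arctan$, and $\sin$ and $\cos$ on bounded intervals. They may also form exact ranges and exact zeros of such expressions. Rounding an arbitrary real number to an integer is not tame. A rule is given the value $0$ where it would be undefined.

Let $f$ be a polynomial with coefficient vector $c$ and a simple real zero $x^*$. For $0<\theta<1$ and $t>0$ the initial interval is

$$[x_0]=[\underline x_0,\underline x_0+t],\qquad \underline x_0=x^*-\theta t. \tag{2.1}$$

A computation receives $\underline x_0$ and $t$ and returns a number $z$. Its *order* at $(c,\theta,x^*)$ is the supremum of all $p$ with $z-x^*=O(t^p)$ as $t\to0$. The midpoint of an enclosure of diameter $O(t^p)$ has order at least $p$. Upper bounds for the order therefore apply to enclosures as well.

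A *program* for $f(x)=\sum_{\nu=0}^{N-1}c_\nu x^\nu$ has $S\ge1$ registers, initially zero, and an archive which initially holds $\underline x_0$ and $t$. It is a finite tree with three kinds of steps.

- (P1) Read at most one coefficient. Replace the registers by tame functions of this coefficient, the registers and the archive.
- (P2) Append to the archive a tame function of the registers and the archive.
- (P3) Branch on the sign of a tame function of any of the data. This does not count as a read.

The result is a tame function of the registers and the archive. The program has *type* $(S,P,W)$, where $P\ge1$ is an integer, if every path contains at most $PN$ reads and at most $W$ steps (P2). For example, $P$ evaluations by Horner's scheme in interval arithmetic form a program of type $(2,P,2P)$, however the arguments are computed by tame rules from earlier results.

For a *protocol* we write

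$$f(x)=\sum_{\nu\in G_0\cup G_1\cup\dots\cup G_m}c_\nu x^{e_\nu},\qquad m\ge2, \tag{2.2}$$

with disjoint finite sets $G_i$ and integers $e_\nu\ge0$. The numbers $\underline x_0$, $t$ and $c_\nu$, $\nu\in G_0$, are public. Party $i\ge1$ also knows $c_\nu$ for $\nu\in G_i$. Party $0$ is a silent observer. The parties $1,\dots,m$ speak in a prescribed finite sequence. Each message is one real number, is heard by all, and is a tame function of what the speaker knows. Finally some party $i\in\{0,\dots,m\}$ returns a tame function of what it knows.

With the sequence of speakers we associate counters $a_1,\dots,a_m$, initially zero. Put

$$r_i=\max\Big\{1,\ \min_{1\le j\le m,\ j\ne i}a_j\Big\},\qquad 0\le i\le m. \tag{2.3}$$

Whenever party $i$ sends a message, its counter is updated by

$$a_i:=a_i+r_i. \tag{2.4}$$

The first algorithm is inverse interpolation with $S$ points at a time. The idea is classical; compare [11, 13]. Let

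$$p_0=1,\qquad p_k=S(S+1)^{k-1}\quad(k\ge1).$$

ALGORITHM A:

Set $y_0=\underline x_0$ and $Z=\emptyset$. For $k=1,\dots,P$ do:

1. Take the first $S$ of the points $y_{k-1}+l\,t^{p_{k-1}}$, $l=0,1,\dots$, which are not in $Z$. Evaluate $f$ there and add them to $Z$.
2. Set $y_k=H(0)$, where $H$ is the polynomial of least degree with $H(f(z))=z$ for $z\in Z$.

The result is $y_P$.

The second algorithm is a protocol for $f=g_1+\dots+g_m$, where party $i$ knows the polynomial $g_i$. For each $j$ there is a public set $Z_j$, initially empty, on which the values of $g_j$ are public. Let $\hat g_j$ be the polynomial of least degree which interpolates these values, and put

$$h_i=g_i+\sum_{j\ne i}\hat g_j\quad(i\ge1),\qquad h_0=\sum_j\hat g_j.$$

ALGORITHM B:

When party $i$ is to speak, do:

1. If $r_i=1$, let $z$ be the first of $\underline x_0,\underline x_0+t,\underline x_0+2t,\dots$ which is not in $Z_i$. Announce $g_i(z)$.
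2. If $r_i\ge2$, let $\eta$ be the first of $0,t^{r_i},2t^{r_i},\dots$ which is not in $h_i(Z_i)$. Announce the real solution $z$ of $h_i(z)=\eta$ nearest to $\underline x_0$.
3. Add $z$ to $Z_i$.

The party $i$ which gives the result returns $\underline x_0$ if $r_i=1$, and otherwise the real zero of $h_i$ nearest to $\underline x_0$. Ties are resolved by taking the smaller number.

In step 2 the set $h_i(Z_i)$, and hence $\eta$, is public. The single number $z$ therefore reveals both a new node and the value $g_i(z)=\eta-\sum_{j\ne i}\hat g_j(z)$.

## 3 Optimality of the algorithms.

We first compute the orders of the two algorithms. We then show that neither can be improved.

**THEOREM 3.1.** *Let $x^*$ be a simple real zero of the polynomial $f$.*

a) *Algorithm A is a program of type $(S,P,SP)$, and $y_P-x^*=O(t^{p_P})$.*

b) *Assume $g_j'(x^*)\ne f'(x^*)$ for all $j$. The result of party $i$ in Algorithm B has the error $O(t^{r_i})$, where $r_i$ is the final value of* (2.3).

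PROOF. a) The $S$ Horner schemes of one step are run simultaneously, and their results are archived. The nodes are semialgebraic functions of the archive. Since $f^{-1}$ is analytic near $0$, the interpolation error formula and induction give

$$y_k-x^*=O\Big(\prod_{z\in Z}|f(z)|\Big)=O\big(t^{S(p_0+\dots+p_{k-1})}\big)=O(t^{p_k}).$$

b) We show by induction that a node added by party $i$ is $x^*+O(t^{r_i})$, with the current value of $r_i$. This is clear if $r_i=1$.

Let $r_i\ge2$. By the induction hypothesis and (2.4),

$$\hat g_j(x^*)-g_j(x^*)=O(t^{a_j}),$$

so $h_i(x^*)=O(t^{r_i})$. For $j\ne i$ the set $Z_j$ is not empty, and $\hat g_j$ tends to the Taylor polynomial of $g_j$ at $x^*$ of degree $|Z_j|-1$. The conditions $|Z_j|=1$ and $a_j\ge2$ imply that $j$ was the last party to begin speaking. They hold for at most one $j$. Thus $h_i$ tends to a polynomial which vanishes at $x^*$ and has there the derivative $f'(x^*)$ or $f'(x^*)-g_j'(x^*)$. This derivative is not zero, and hence $z-x^*=O(t^{r_i})$. The same argument applies to the result. □

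For the lower bounds we have to differentiate tame rules, which need not be continuous. Fix a protocol. From now on *definable* means definable without parameters from the ordered field operations and the finitely many rules of this protocol. There are only countably many definable sets, and their boundaries are null sets. Call $w=(c,\theta)$ *generic* if it lies on none of these boundaries. Almost every $w$ is generic, and a definable set containing a generic $w$ is a neighbourhood of $w$.

We use two standard facts [8, Chapters 3 and 7]. A tame function of one variable has constant sign and is monotone on some interval $(0,\tau)$. The domain of a definable function splits into finitely many definable cells, on each of which it agrees with a definable $C^1$ function on an open set containing the cell.

Fix a generic $w$. Let $\mathbf F$ be the set of germs at $t=0+$ of the functions $t\mapsto\varphi(w,t)$ with $\varphi$ definable. By the first fact $\mathbf F$ is an ordered field. Every germ can be compared with each rational power of $t$, so the limit

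$$v(z)=\lim_{t\to0+}\frac{\ln|z(t)|}{\ln t}\in[-\infty,\infty]$$

exists. We put $v(0)=\infty$. For germs with $v>-\infty$ we have $v(yz)=v(y)+v(z)$ and $v(y+z)\ge\min\{v(y),v(z)\}$, with equality if $v(y)\ne v(z)$. A germ with $v=\infty$ is called *flat*. For a vector, $v$ denotes the minimum over its entries.

**LEMMA 3.2.** *Let $\partial$ be the partial derivative with respect to any coordinate of $w$.*

a) *$\partial$ defines a derivation of $\mathbf F$.*

b) *$v(\partial z)\ge v(z)$ for all $z\in\mathbf F$.*

c) *If $z=\psi(y)$ with $y\in\mathbf F^k$ and $\psi$ definable, then $\partial z=\sum_l\psi_l(y)\,\partial y_l$, where the $\psi_l$ are definable and do not depend on $\partial$.*

PROOF. We first note the following property.

$(*)$ A definable set $A$ which contains $(w,t)$ for all small $t$ contains $U\times(0,\tau)$ for some ball $U$ around $w$ and some $\tau>0$.

Indeed, choose a rational $\tau$ with $\{w\}\times(0,\tau)\subseteq A$. The set of all $w'$ with $\{w'\}\times(0,\tau)\subseteq A$ is definable and contains $w$.

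a) The points near which a definable $\varphi$ is not $C^1$ form a definable set without interior. By $(*)$ and o-minimality, $(w,t)$ lies outside this set for small $t$. By $(*)$ again, $\varphi$ is $C^1$ on some $U\times(0,\tau)$. Two definable functions with the same germ agree on such a product, so their derivatives have the same germ.

b) Let $q<v(z)$ be rational, and let $\varphi$ represent $t^{-q}z$. Then $\varphi(w',t)\to0$ for $w'=w$, and therefore for all $w'$ near $w$. Suppose that $\partial\varphi(w,t)$ does not tend to zero. After a change of sign, $\partial\varphi(w,t)>\delta$ for a rational $\delta>0$ and all small $t$. By $(*)$ this holds on some $U\times(0,\tau)$. The mean value theorem, applied between $w$ and a fixed nearby point in the direction of $\partial$, gives a contradiction. Hence $v(\partial z)\ge q$.

c) Decompose the domain of $\psi$ into cells as above. The point $y(w,t)$ stays in one cell for small $t$. By $(*)$, $y$ maps some $U\times(0,\tau)$ into this cell. Now the ordinary chain rule applies. □

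**THEOREM 3.3.** *Consider a protocol for* (2.2). *Assume for each $i\ge1$ that the exponents $e_\nu$, $\nu\in G_i$, are distinct, and that party $i$ sends fewer than $|G_i|$ messages. Then, for almost all $(c,\theta)$ and every simple real zero $x^*\ne0$, a result of party $i\in\{0,\dots,m\}$ has order at most the final value of $r_i$.*

PROOF. Let $w$ be generic. The zero $x^*$ is the $k$-th real zero of $f$ for some $k$, so it is a definable function of $c$ and belongs to $\mathbf F$. So do $\underline x_0$ and all messages.

*Step 1: Perturbations.* For $j\ge1$, $u\in\mathbf F^{G_j}$ and $l\ge0$ put

$$J_lu=\sum_{\nu\in G_j}u_\nu\,\frac{d^l}{dx^l}x^{e_\nu}\Big|_{x=x^*},\qquad \xi_u=-\frac{J_0u}{f'(x^*)},$$

and define the derivation

$$D_u=\sum_{\nu\in G_j}u_\nu\frac{\partial}{\partial c_\nu}+\frac{\xi_u}{t}\,\frac{\partial}{\partial\theta}. \tag{3.1}$$

Differentiation of $f(x^*)=0$ and of (2.1) gives

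$$D_ux^*=\xi_u,\qquad D_u\underline x_0=0,\qquad D_ut=0. \tag{3.2}$$

At any stage of the protocol, let $K_i\subseteq\mathbf F$ be the field of all definable functions of the quantities known to party $i$. Let $n_i$ be the number of messages which this party has still to send. For $i\ge1$ we construct subspaces $V_i\subseteq\mathbf F^{G_i}$ with the following properties.

- (i) $V_i$ is the solution set of homogeneous linear equations with coefficients in $K_i$.
- (ii) For $u\in V_i$, the derivation $D_u$ annihilates all messages sent so far.
- (iii) For each $l=0,\dots,n_i$ there is a $u\in V_i$ such that $v(u)\ge0$, the germs $J_0u,\dots,J_{l-1}u$ are flat, and $v(J_lu)=a_i$.

A vector as in (iii) will be called an *$l$-witness*.

At the beginning take $V_i=\mathbf F^{G_i}$. The matrix of $J_0,\dots,J_{n_i}$ has the entries

$$e_\nu(e_\nu-1)\cdots(e_\nu-l+1)\,(x^*)^{e_\nu-l}.$$

Since $x^*\ne0$, scaling and row operations reduce it to a Vandermonde matrix in the distinct numbers $e_\nu$. Its rank is $n_i+1$, because $|G_i|>n_i$. Hence there are vectors $u$, independent of $t$, with $J_0u=\dots=J_{l-1}u=0$ and $J_lu=1$. This proves (iii) with $a_i=0$.

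*Step 2: A perturbation which party $i$ cannot see.* Assume (i)–(iii) at some stage, and fix $i\in\{0,\dots,m\}$. Choose $j\ge1$, $j\ne i$, with least $a_j$. Take a $0$-witness in $V_j$, multiply it by $t$ if $a_j=0$, and call the resulting vector $y$. Then $v(y)\ge0$ and $v(\xi_y)=r_i\ge1$.

Put $D=D_y$. All coefficients in (3.1) have $v\ge0$. By (3.2) and (ii), $D$ annihilates every quantity known to party $i$. Parts b) and c) of Lemma 3.2 therefore give

$$DK_i=\{0\},\qquad v(Dx^*)=r_i,\qquad v(Dz)\ge v(z)\quad(z\in\mathbf F). \tag{3.3}$$

*Step 3: One message.* Suppose that party $i$ now sends $z\in K_i$. For $j\ne i$ and $u\in V_j$ the derivation $D_u$ annihilates $K_i$, and hence $z$. These spaces $V_j$ are left unchanged.

For $u\in V_i$, Lemma 3.2 c), (3.2) and (ii) show that $D_uz=\lambda(u)$, where $\lambda$ is a linear form with coefficients in $K_i$. The new space

$$V_i'=V_i\cap\ker\lambda$$

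satisfies (i) and (ii). It remains to construct its witnesses.

We first normalize $\lambda$. By (i), $V_i$ has a basis with entries in $K_i$. In the matrix of this basis choose a maximal minor of largest absolute value, and change the basis so that the corresponding submatrix becomes the identity. By Cramer's rule all entries then have absolute value at most one. Furthermore, the coordinates of any $u\in V_i$ in this basis are entries of $u$.

If $\lambda$ does not vanish on $V_i$, let $b$ be a basis vector with largest $|\lambda(b)|$, and divide $\lambda$ by $\lambda(b)\in K_i$. Then $\lambda(b)=1$. If $\lambda$ vanishes on $V_i$, put $b=0$. In both cases $v(b)\ge0$, and $v(\lambda(u))\ge0$ whenever $u\in V_i$ and $v(u)\ge0$.

Let the derivation $D$ of Step 2 act on vectors entry by entry. Since it annihilates $K_i$, it maps $V_i$ into itself, and $\lambda(Du)=D\lambda(u)$. The product rule gives

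$$J_\mu(Du)=D(J_\mu u)-(Dx^*)\,J_{\mu+1}u. \tag{3.4}$$

Let $0\le l\le n_i-1$, and let $u\in V_i$ be an $(l+1)$-witness. By (3.3) and (3.4), $v(Du)\ge0$, the germs $J_\mu(Du)$ with $\mu<l$ are flat, and

$$v(J_l(Du))=a_i+r_i.$$

Now define

$$u'=\begin{cases}Du-\dfrac{D\lambda(u)}{\lambda(u)}\,u&\text{if }\lambda(u)\text{ is not flat},\\[3mm] Du-(D\lambda(u))\,b&\text{if }\lambda(u)\text{ is flat}.\end{cases} \tag{3.5}$$

In both cases $u'\in V_i'$. In the first case the quotient has $v\ge0$ by (3.3). In the second case $D\lambda(u)$ is flat. Thus in either case the subtracted vector has $v\ge0$, and its images under $J_0,\dots,J_l$ are flat. Consequently $u'$ is an $l$-witness for the counter $a_i+r_i$. By (2.4), this completes the induction.

*Step 4: The result.* Let $z\in K_i$ be the result, and apply Step 2 at the final stage. Then

$$v(z-x^*)\le v\big(D(z-x^*)\big)=v(Dx^*)=r_i.$$

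Hence $z-x^*$ is not $O(t^p)$ for any $p>r_i$. □

**COROLLARY 3.4.** *Let $f=g_1+\dots+g_m$, where party $i$ holds the coefficients of $g_i$. Let all $g_i$ have the same degree, which is at least the total number $n\ge1$ of messages. For almost all data the following statements hold.*

a) *For every sequence of speakers, the maximal order of a result of party $i$ is the final value of $r_i$.*

b) *For $m=2$ and $n\ge4$ the maximal order over all sequences is $2F_{n-1}$, where $F_1=F_2=1$, $F_3=2,\dots$ are the Fibonacci numbers.*

*Here "maximal" means that Algorithm B reaches the stated order almost everywhere, and that each protocol exceeds it at most on a null set.*

PROOF. a) For almost all data $f(0)\ne0$, and $f'-g_j'$ is not the zero polynomial. The latter polynomial does not involve the constant term of $g_j$. It has a common zero with $f$ for only finitely many values of that term. Thus Theorems 3.1 b) and 3.3 apply almost everywhere.

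b) If only one party speaks, the best order is $n\le2F_{n-1}$. Otherwise, suppose that the first speaker begins with $k$ messages, $1\le k\le n-1$. After the first reply both counters equal $k$. Every further message replaces one counter by the sum of both. By induction, after $l$ further messages the larger counter is at most $kF_{l+2}$ and the smaller is at most $kF_{l+1}$. Equality holds if the parties alternate.

The best order for given $k$ is therefore $kF_{n-k+1}$. This is largest for $k=2$, because $3/2\le F_{q+1}/F_q\le2$ for $q\ge2$. □

REMARK 3.1. An evaluation of $g_1+g_2$ at a common point costs one message from each party, and methods based on such evaluations have index at most $2$. For the same traffic Algorithm B asymptotically multiplies the order by $(3+\sqrt5)/2=2.618\ldots$. Access to the summands can thus be better than access to $f$. The next lemma shows that the advantage disappears when there are many summands.

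**LEMMA 3.5.** *Let $m=P+1$. Suppose that the messages are sent in turns, each consisting of $S$ messages of one party, and that every party has at most $P$ turns. Then at the end $r_0\le p_P$.*

PROOF. Let $k_j$ be the number of turns which party $j$ has completed. We maintain a nonempty set $\Gamma$ of parties such that

$$a_j\le p_{k_j}\quad(j\in\Gamma),\qquad |\Gamma|+\min_{j\in\Gamma}k_j\ge P+1. \tag{3.6}$$

Initially $\Gamma=\{1,\dots,m\}$. Turns of parties outside $\Gamma$ do not affect (3.6).

Suppose that $i\in\Gamma$ begins a turn. Then $k_i\le P-1$, so $|\Gamma|\ge2$. If another $j\in\Gamma$ has $k_j\le k_i$, then $r_i\le p_{k_i}$ throughout the turn. For $k_i=0$ the new counter is $S=p_1$. For $k_i\ge1$ it is at most $(S+1)p_{k_i}=p_{k_i+1}$. If there is no such $j$, we remove $i$ from $\Gamma$, which raises the minimum in (3.6) by at least one.

Thus (3.6) is preserved. At the end some party has $a_j\le p_P$. □

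We now put

$$N_0(S,P,W)=16\,SP^2\,(8P^4+W+1)^P. \tag{3.7}$$

**LEMMA 3.6.** *Consider one path of a program of type $(S,P,W)$ with $N\ge N_0(S,P,W)$. Its steps* (P1) *can be divided into consecutive blocks, none interrupted by a step* (P2), *and there are disjoint sets $G_1,\dots,G_{P+1}$ of $SP+1$ coefficients each, such that:*

a) *each $G_i$ is read in at most $P$ blocks;*

b) *no block reads from two of the sets $G_i$.*

PROOF. Let $\ell=\lfloor N/(4P^3)\rfloor\ge N/(8P^3)$. Cut the path after every $\ell$-th read and at every step (P2). At most $8P^4+W$ blocks contain a read. The *trace* of a coefficient is the set of blocks in which it is read.

Call a coefficient *light* if it is read at most $P$ times. Since there are at most $PN$ reads, at least $N/(P+1)\ge N/(2P)$ coefficients are light. They have at most $\Lambda=(8P^4+W+1)^P$ different traces.

We choose the sets one after another, each consisting of light coefficients with a common trace. Suppose that at most $P$ sets have been chosen. Their traces contain at most $P^2$ blocks, and these blocks read at most $P^2\ell\le N/(4P)$ coefficients. Discard those coefficients and the members of the chosen sets. The number of light coefficients which remain is at least

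$$\frac N{4P}-P(SP+1)\ \ge\ 4SP\Lambda-2SP^2\ \ge\ (SP+1)\Lambda.$$

Hence $SP+1$ of them have the same trace. This trace is disjoint from the earlier ones, and these coefficients form the next set. □

**THEOREM 3.7.** *Let $N\ge N_0(S,P,W)$. Every program of type $(S,P,W)$ has order at most*

$$S(S+1)^{P-1}$$

*for almost all $(c,\theta)\in\mathbf R^N\times(0,1)$ and every simple real zero. If $W\ge SP$, this order is attained by Algorithm A.*

PROOF. By o-minimality, for fixed $(c,\theta,x^*)$ the program follows the same path for all small $t$. There are finitely many paths, so it suffices to consider the computation along one of them, with its tests omitted.

Choose blocks and sets by Lemma 3.6. Give $G_i$ to party $i$, and make all other coefficients public. At the end of each block which reads from $G_i$, let party $i$ announce the contents of the $S$ registers.

We claim that between blocks the registers and the archive are tame functions of the public data and the previous messages. This holds initially. It is preserved by steps (P2) and by blocks which read only public coefficients. A block which reads from $G_i$ does not change the archive and reads no coefficient of another party. Party $i$ can therefore carry it out, and the announcement restores the claim.

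We have obtained a protocol in which the observer computes the result of the path. Each party has at most $P$ turns and sends at most $SP<|G_i|$ messages. Also $x^*\ne0$ whenever $c_0\ne0$. Theorem 3.3 and Lemma 3.5 give the bound. The last assertion is Theorem 3.1 a). □

REMARK 3.2. Neither tameness nor the limit on the memory can be omitted. Suppose that rounding to integers is allowed and $|c_\nu|<1$. With $B=\lceil t^{-p}\rceil$, the rule

$$z:=2Bz+\lfloor B(c_\nu+1)\rfloor$$

stores all coefficients to accuracy $t^p$ in one register during one pass. This gives any prescribed order $p$. If instead $W\ge N$, one pass copies the polynomial into the archive, and a tame rule then returns the exact zero.

## 4 Applications.

We first return to the cost model of [2]. An *interval method with $P$ evaluations* for functions on $[0,1]$ chooses $P$ times an interval $[y]\subseteq[0,1]$ and an integer $j\ge0$, and receives an evaluation of $f^{(j)}$ over $[y]$. It then returns an enclosure of $x^*$. All choices and the result are tame functions of $[x_0]$ and the previous answers.

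The method has order $p$ if the enclosure has diameter $O(t^p)$ for every polynomial expression, every simple zero in $(0,1)$ and every $\theta$. Let $E$ be the supremum of $p^{1/P}$ over all such methods.

**COROLLARY 4.1.** *The following bounds hold for interval methods with tame rules.*

a) *If the expression and its termwise derivatives are evaluated in ordinary interval arithmetic, then $p\le2^{P-1}$ and $E=2$.*

b) *If every evaluation returns the exact range, then $p\le2\cdot3^{P-1}$ and $E=3$.*

c) *If the evaluations use Horner's scheme in any arithmetic with tame operations and $S$ real numbers per intermediate result, then $p\le S(S+1)^{P-1}$ and $E\le S+1$.*

PROOF. In case c) the method is a program of type $(S,P,SP)$ for every $N$, and Theorem 3.7 applies.

For a) let $|c_\nu|<1$ and use the expression

$$f(x)=\sum_{\nu=0}^{N-1}\frac{1+c_\nu}2\,x^\nu-\sum_{\nu=0}^{N-1}\frac{1-c_\nu}2\,x^\nu.$$

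Let $[y_\nu]$ be the interval evaluation of the $j$-th derivative of $x^\nu$ over $[y]$. The evaluation of $f^{(j)}$ has the midpoint $\sum c_\nu\operatorname{mid}[y_\nu]$. Its diameter is the sum of the diameters of the $[y_\nu]$ and does not involve $c$. The method can therefore be simulated by a program of type $(1,P,P)$. The vectors $c$ for which $f$ has a simple zero in $(0,1)$ form a nonempty open set, so Theorem 3.7 applies.

For b) use the open set given by $c_0<0$, $c_1,\dots,c_{N-1}>0$ and $\sum c_\nu>0$. There $f$ has a simple zero in $(0,1)$, and $f$ and all its derivatives are nondecreasing on $[0,1]$. Every range is determined by the values at the two endpoints. This gives a program of type $(2,P,2P)$.

It remains to approach the two values of $E$. Spend one evaluation on $\Delta=f'([x_0])$. If $0\in\Delta$, which does not happen for small $t$, return $[x_0]$. Otherwise perform $k$ steps of Algorithm A, projecting the nodes onto $[0,1]$. For small $t$ this projection has no effect. In case a) take $S=1$ and use degenerate intervals. In case b) take $S=2$ and use the two new nodes as endpoints. For small $t$, the range and the sign of $\Delta$ determine both function values.

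Finally let $y$ be the projection of $y_k$ onto $[x_0]$. As in [2], return

$$\Big(y-\frac{f(y)}{\Delta}\Big)\cap[x_0].$$

This interval contains $x^*$ by the mean value theorem, and its diameter is $O(t^{p_k})$. The cost is $k+2$ evaluations, and $p_k^{1/(k+2)}\to S+1$. □

Thus the index $1.839\ldots$ can be raised arbitrarily close to $2$ in ordinary interval arithmetic, and tame rules cannot raise it further. No tame redefinition of the interval operations leads beyond $3$.

We finally count operations instead of evaluations. Call a program *ordinary* if $W=0$ and every step (P1) is a single assignment, arithmetic operation or tame standard function, with at most one coefficient among its operands.

**COROLLARY 4.2.** *Let $N$ exceed a suitable absolute constant, and let $S\le\sqrt N$. Suppose that an ordinary program with $S$ registers has order at least $p\ge1$ at some simple real zero, for a set of $(c,\theta)$ of positive measure. Then some path contains at least*

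$$N\left\lfloor\min\Big\{\frac{\ln p}{\ln(S+1)},\ \frac{\ln N}{10\ln\ln N}\Big\}\right\rfloor \tag{4.1}$$

*operations. For fixed $S\ge3$ and $S+1\le p\le N^{1/\ln\ln N}$, the least number of operations which gives order $p$ is $\Theta(N\ln p)$.*

PROOF. Let $P$ be the integer which multiplies $N$ in (4.1). We may assume $P\ge1$. Since $P\le\ln N/(10\ln\ln N)$,

$$16P^2(8P^4+1)^P\le N^{2/5+o(1)}\le\sqrt N,$$

and so $N\ge N_0(S,P,0)$. If every path had at most $PN$ operations, Theorem 3.7 would give

$$p\le S(S+1)^{P-1}<(S+1)^P\le p,$$

a contradiction.

In the stated range, (4.1) is at least a constant multiple of $N\ln p$, with a constant depending only on $S$. Conversely, $\lceil\log_2p\rceil$ Newton steps with Horner's scheme need three registers and $O(N\ln p)$ operations. □
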